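# Three Test Functions: A Short Convergence Proof for Variational Autoencoders in Nonlinear Mixed-Effects Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VAE-NLME algorithm fits nonlinear mixed-effects (NLME) models by using the encoder of a variational autoencoder (VAE) as an importance sampling proposal. Rohleff and Schropp proved three convergence statements for it: a bound of order $1/K$ on the limit inferior of the log-likelihood gradient for $K$ samples, convergence to the stationary set for growing $K$, and local convergence to within $O(1/K)$ of the maximum likelihood estimator. This paper gives a short, self-contained proof of their theorem under slightly weaker assumptions. The three statements come from one martingale lemma, applied to the log-likelihood, to a cutoff function and to a bump function. The importance sampling bias is bounded directly by an algebraic identity. The same argument gives their two theorems on the evidence lower bound (ELBO).

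**Keywords:** Variational Autoencoder, Stochastic Approximation, Importance Sampling, Test Functions, Nonlinear Mixed-Effects Modeling

## 1 Introduction

NLME models describe repeated measurements $x$ on a population through unobserved individual parameters $z$. The population parameters $\theta$ are estimated by maximizing

$$\mathcal{LL}(\theta)=\log\int p(x,z;\theta)\,dz .$$

The VAE-NLME algorithm of Rohleff and Schropp [13] solves this problem by a stochastic expectation-maximization (EM) iteration. Its E-step uses $K$ weighted samples from a neural network encoder and is therefore biased. Their main result [13, Theorem 3] shows that the algorithm nevertheless converges up to an error of order $1/K$, however the encoder is trained.

The proof in [13] starts from a descent inequality and then needs three separate tools. The bias is bounded by two theorems from [1]. An excursion argument shows that the gradient tends to zero. Local convergence requires an induction that traps the iterates in a ball, followed by a lemma on perturbed contractions. This paper shows that all three tools can be dropped.

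The idea is to expand an arbitrary smooth function $\varphi$ along the iterates, which costs no more than expanding the log-likelihood. If the negative part of the drift of $\varphi$ is summable, then $\varphi(\theta^{(k)})$ converges. Each part of the theorem then reduces to a choice of $\varphi$. For example, a suitable bump function around a maximizer can only converge to $0$ or $1$, and repeated visits near the maximizer exclude $0$. The only limit theorem used is that an $L^2$-bounded martingale converges almost surely.

Sections 2 and 3 fix the model and the algorithm, and Section 4 states the results. Section 5 divides the argument into steps, which are proven in the Appendix.

*Related work.* The log-likelihood as a Lyapunov function for stochastic approximation EM is due to Delyon, Lavielle and Moulines [7], and the view of the update as a preconditioned gradient step appears in [5]. Expanding general smooth functions along the iterates is a device of Benveniste, Métivier and Priouret [2, Part II]. Bottou [4] shows that the gradient vanishes by applying a martingale argument a second time, to the squared gradient norm. The cutoff below is a variant of his idea and replaces excursion arguments as in [3]. Local convergence under repeated visits goes back to Kushner and Clark [12], and the bump function is a smooth form of the localized Lyapunov functions of [11].

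Biased recursions are studied in [10, 14] by chain recurrence and by the theorems of Yomdin and Łojasiewicz, and EM with importance sampling is treated in [8] for bounded statistics. Error bounds for self-normalized importance sampling are given in [1, 6]. The expansion of a ratio used below is classical, and the bound of a weighted mean by its largest term is used for the same purpose in [9].

## 2 Background

The setting is that of [13]. Norms are Euclidean or induced operator norms, and $c$ denotes a positive constant that may change from line to line.

### 2.1 NLME Models

For individuals $i=1,\dots,N$ and observations $j=1,\dots,n_i$, let

$$x_{ij}=f_{ij}(z_i)+g_{ij}(z_i)\,\sigma\,\varepsilon_{ij},\qquad z_i\sim\mathcal N(C_i\hat z_{\mathsf{pop}},\Omega),\qquad \varepsilon_{ij}\sim\mathcal N(0,1),$$

where all $z_i\in\mathbb R^{n_z}$ and $\varepsilon_{ij}$ are independent. The measurable functions $f_{ij},g_{ij}$ and the design matrices $C_i$ are known. The parameter $\theta=(\hat z_{\mathsf{pop}},\Omega,\sigma^2)$ ranges over the open set $\Theta$ given by $\Omega\succ0$ and $\sigma^2>0$.

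### 2.2 Exponential Family Structure

With the residuals $r_{ij}(z)=(x_{ij}-f_{ij}(z))/g_{ij}(z)$, the sufficient statistics are

$$S(x,z)=\Big((z_i)_{i=1}^N,\ \sum_i z_iz_i^\top,\ \sum_{i,j}r_{ij}(z_i)^2\Big)=\sum_{i=1}^N T_i(z_i),$$

where $T_i$ collects the terms of individual $i$. Up to an additive constant,

$$\log p(x,z;\theta)=J\big(\theta,S(x,z)\big)-\sum_{i,j}\log g_{ij}(z_i),\qquad J(\theta,s)=\langle s,\zeta(\theta)\rangle-\kappa(\theta),\tag{2.1}$$

with the smooth functions

$$\zeta(\theta)=\Big((\Omega^{-1}C_i\hat z_{\mathsf{pop}})_{i=1}^N,\ -\tfrac12\Omega^{-1},\ -\tfrac1{2\sigma^2}\Big),$$

$$\kappa(\theta)=\tfrac12\sum_i\Big(\log|\Omega|+(C_i\hat z_{\mathsf{pop}})^\top\Omega^{-1}C_i\hat z_{\mathsf{pop}}+n_i\log\sigma^2\Big).$$

The mean of $S(x,z)$ under the posterior $p(z|x;\theta)$ is denoted by $\bar S_p(\theta)$.

## 3 The VAE-NLME Algorithm

### 3.1 Importance-Weighted Statistics

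As in [13, Lemma 8], fix $\nu>4$. Given deterministic step sizes $\gamma_k$ and sample sizes $K_k\ge1$, iteration $k$ proceeds as follows.

1. **Simulation step.** The encoder is updated and returns $\mathsf q^{(k)}=(\mu_i,L_i)_{i=1}^N$, where each $L_i$ is lower triangular with positive diagonal. The training rule is arbitrary.

2. **Stochastic approximation.** For each $i$, fresh independent samples $z_{i1},\dots,z_{iK}$ with $K=K_k$ are drawn from the multivariate $t$ density $\pi_i=t_\nu(\mu_i,L_iL_i^\top)$. With $\theta=\theta^{(k-1)}$, put
$$\widehat S_K=\sum_{i=1}^N\frac{\sum_{j=1}^K w_i(z_{ij})\,T_i(z_{ij})}{\sum_{j=1}^K w_i(z_{ij})},\qquad w_i(z)=\frac{p(z|x_i;\theta)}{\pi_i(z)} .\tag{3.1}$$
The unknown normalization of the posterior cancels in this ratio. With $\widehat S^{(k)}=\widehat S_K$, set
$$s^{(k)}=s^{(k-1)}+\gamma_k\big(\widehat S^{(k)}-s^{(k-1)}\big).\tag{3.2}$$

3. **Maximization step.** Set $\theta^{(k)}=\mathcal M(s^{(k)})$, where $\mathcal M(s)$ is a local maximizer of $J(\cdot,s)$.

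The conditional expectation given everything generated before the samples of iteration $k$ is written $\mathbb E_k$.

### 3.2 The ELBO VAE-NLME Algorithm

This variant is needed only for Theorem 2. For standard normal $\varepsilon$, the ELBO is, up to a constant,

$$\mathcal L(\theta,\mathsf q)=\sum_i\Big(\mathbb E\log p(x_i,\mu_i+L_i\varepsilon;\theta)+\log\det L_i\Big).$$

The ELBO VAE-NLME algorithm draws fresh standard normal $\varepsilon_i^{(1)},\dots,\varepsilon_i^{(M)}$ and uses (3.2) with

$$\widehat S^{(k)}=\Big((\mu_i)_{i=1}^N,\ \sum_i(\mu_i\mu_i^\top+L_iL_i^\top),\ \frac1M\sum_{l,i,j}r_{ij}\big(\mu_i+L_i\varepsilon_i^{(l)}\big)^2\Big).\tag{3.3}$$

Here $\mathbb E_k\widehat S^{(k)}=S(\mathsf q^{(k)})$, where $S(\mathsf q)=\sum_i\mathbb E\,T_i(\mu_i+L_i\varepsilon)$.

## 4 Main Results

### 4.1 Assumptions

**Assumption 1 (Bounded model and encoder).** The $f_{ij}$ are bounded and $g_{ij}\ge g_{\min}>0$. The encoder outputs lie in a compact set $\mathcal Q$ on which all $L_i$ have positive diagonal.

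**Assumption 2 (M-step).** On a compact convex set $\mathcal S$, the map $\mathcal M:\mathcal S\to\Theta$ is continuously differentiable and satisfies

$$\nabla_\theta J(\mathcal M(s),s)=0,\qquad H_s:=-\nabla_\theta^2J(\mathcal M(s),s)\succ0 .\tag{4.1}$$

**Assumption 3 (Step sizes).** $\gamma_k\in(0,1]$, $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

Outside $\mathcal S$, the M-step may be any measurable rule. Define the compact set $\Theta_{\mathcal S}=\mathcal M(\mathcal S)$ and the stability event

$$\Lambda=\{s^{(k)}\in\mathcal S\text{ for all sufficiently large }k\}.$$

### 4.2 Convergence to Stationary Points of the Log-Likelihood

The following statement contains [13, Theorem 3].

**Theorem 1 (Convergence of the VAE-NLME algorithm).** *Let Assumptions 1–3 hold for the algorithm of Section 3.1. There is a constant $C<\infty$, which does not depend on the sample sizes and involves the encoder only through the moment bound (5.2), such that almost surely on $\Lambda$:*

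(i) *Floor. If $K_k=K$ is constant, then*
$$\liminf_{k\to\infty}\|\nabla\mathcal{LL}(\theta^{(k)})\|\le \frac CK .$$

(ii) *Growing sample size. If $\sum_k\gamma_k/K_k^2<\infty$, then $\nabla\mathcal{LL}(\theta^{(k)})\to0$, and the distance from $\theta^{(k)}$ to the set of stationary points of $\mathcal{LL}$ in $\Theta_{\mathcal S}$ tends to zero. In particular, if this set consists of a maximum likelihood estimator $\theta_{\mathrm{ML}}$ alone, then $\theta^{(k)}\to\theta_{\mathrm{ML}}$.*

(iii) *Local convergence. Let $\theta^\star\in\Theta_{\mathcal S}$ be a stationary point, for example $\theta_{\mathrm{ML}}$, with $m=\lambda_{\min}(-\nabla^2\mathcal{LL}(\theta^\star))>0$. There are a neighborhood $\mathcal U$ of $\theta^\star$ and $R>0$, determined by $\mathcal{LL}$ and $\theta^\star$, with the following property. If $\theta^{(k)}\in\mathcal U$ infinitely often, then*
$$\limsup_{k\to\infty}\|\theta^{(k)}-\theta^\star\|\le C_K:=\frac{2C}{mK}$$
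*for constant $K_k=K$ with $C_K<R/2$, and $\theta^{(k)}\to\theta^\star$ for $K_k\to\infty$.*

### 4.3 Convergence to Stationary Points of the ELBO

For the algorithm of Section 3.2, let $\mathcal S$ be the closed convex hull of all values of (3.3) with $\mathsf q\in\mathcal Q$, and let $s^{(0)}\in\mathcal S$. This set is compact by Assumption 1, and the convex combination (3.2) never leaves it.

**Assumption 4 (Variational E-step).** The $f_{ij}$ and $g_{ij}$ have bounded continuous gradients. On an open set containing $\Theta_{\mathcal S}$, there is a continuously differentiable map $\mathsf q^\star$ with values in $\mathcal Q$ such that $\nabla_{\mathsf q}\mathcal L(\theta,\mathsf q^\star(\theta))=0$ for $\theta\in\Theta_{\mathcal S}$.

Put $\mathcal L^\star(\theta)=\mathcal L(\theta,\mathsf q^\star(\theta))$ and $\delta_k=\|\mathsf q^{(k)}-\mathsf q^\star(\theta^{(k-1)})\|$. The next statement contains [13, Theorems 1 and 2].

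**Theorem 2 (Convergence of the ELBO VAE-NLME algorithm).** *Under Assumptions 1–4, the following holds almost surely.*

(i) *Persistent error. If $\limsup_k\delta_k\le\delta$, then the bounds of Theorem 1(i) and (iii) hold with $\mathcal L^\star$ and $\delta$ in place of $\mathcal{LL}$ and $1/K$, and with a constant $C$ independent of $\delta$.*

(ii) *Contracting inner loop. Suppose that $\delta_k\le\rho\|\mathsf q^{(k-1)}-\mathsf q^\star(\theta^{(k-1)})\|+c\gamma_k$ for all $k$, with $\rho\in[0,1)$. Then $\Theta^\star=\{\theta\in\Theta_{\mathcal S}:\nabla\mathcal L^\star(\theta)=0\}$ is non-empty and compact, $\nabla\mathcal L^\star(\theta^{(k)})\to0$ and $\operatorname{dist}(\theta^{(k)},\Theta^\star)\to0$. Each pair $(\theta,\mathsf q^\star(\theta))$ with $\theta\in\Theta^\star$ is stationary for $\mathcal L$. If the points of $\Theta^\star$ are isolated, then $\theta^{(k)}\to\theta^\star\in\Theta^\star$ and $s^{(k)}\to S(\mathsf q^\star(\theta^\star))$.*

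### 4.4 Discussion

#### 4.4.1 The assumptions

Assumptions 1–3 are part of the hypotheses of [13, Theorem 3], where $\mathcal S$ is called $\mathcal S_p$. Monotonicity of $\gamma_k$ and the condition $\gamma_{k-1}/\gamma_k\to1$ are not needed. In part (ii), the condition $\sum_k\gamma_k/K_k<\infty$ of [13] is relaxed.

In [13, Assumption 6], the iterates are assumed to stay in $\mathcal S_p$ almost surely, which gives $\mathbb P(\Lambda)=1$. Since $\widehat S_K$ has unbounded support, however, the first iterate leaves any fixed compact set with positive probability. Theorem 1 is therefore stated on the event $\Lambda$, as in [10, 14].

This form also covers a compact convex set that depends on the run, inside an open set on which $\mathcal M$ is continuously differentiable and satisfies (4.1). Such a set lies in one of the countably many polytopes with rational vertices in the open set, and Theorem 1 applies to each of them.

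#### 4.4.2 Relation to the original proof

The Fisher identity, the derivative of the M-step, the drift inequality with the resulting floor, and the local inequalities (A.3) are common to both proofs. The other parts are replaced as follows.

| Task | In [13] | Here |
|---|---|---|
| Bias of order $1/K$ | Lemma 8, based on Theorems 2.1 and 2.3 of [1] | identity (A.2), used twice |
| Vanishing gradient | excursion argument of Proposition 4, adapted to unbounded noise | Lemma 3 for a cutoff |
| Local convergence | Lemmas 9 and 10: noise-corrected gap, trapping induction, perturbed contraction | Lemma 3 for a bump |

The first replacement uses that the theorem needs only a bounded mean squared error of $\widehat S_K$, and not its rate of decay.

## 5 Proof Strategy

After a preliminary identity, the proof has three steps. Assumptions 1–3 hold throughout, and indices start at $k=2$, so that the initial value $\theta^{(0)}$ plays no role.

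### 5.1 Preliminaries: The Fisher Identity

**Lemma 1 (Fisher identity).** *The function $\mathcal{LL}$ is smooth on $\Theta$, and*

$$\nabla\mathcal{LL}(\theta)=\nabla_\theta J\big(\theta,\bar S_p(\theta)\big).\tag{5.1}$$

### 5.2 Step 1: The Weighted Statistics

> *Idea.* The sampling error is a ratio $A/W$ of two sample means with $\mathbb EA=0$ and $\mathbb EW=1$. It is expanded around $W=1$ with an exact remainder.
>
> *Uses.* The tails of the $t$ proposal and Assumption 1.
>
> *Provides.* A bounded second moment and a bias of order $1/K$.

Let $\|\cdot\|_p$ be the $L^p$ norm under the proposal. With the centered statistics $u_i=T_i-\mathbb E_{\pi_i}[w_iT_i]$, define

$$B=\sup_{i,\ \theta\in\Theta_{\mathcal S},\ \mathsf q\in\mathcal Q}\max\big\{1,\ \|w_i-1\|_4,\ \|u_i\|_2,\ \|w_iu_i\|_2\big\}.\tag{5.2}$$

**Lemma 2 (Bias and second moment).** *The constant $B$ is finite. For all $\theta\in\Theta_{\mathcal S}$, $\mathsf q\in\mathcal Q$ and $K\ge1$,*

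$$\|\widehat S_K-\bar S_p(\theta)\|_2\le3NB^2,\qquad\|\mathbb E\widehat S_K-\bar S_p(\theta)\|\le\frac{7NB^4}{K}.$$

### 5.3 Step 2: The Drift Principle

> *Idea.* Up to a convergent series, a test function changes by the sum of its drifts. Since the function is bounded, so is this sum.
>
> *Uses.* The M-step, the step sizes and a bounded second moment.
>
> *Provides.* A convergence criterion for every test function.

A *test function* is a continuously differentiable function on an open set containing $\Theta_{\mathcal S}$ whose gradient is Lipschitz on $\Theta_{\mathcal S}$. By compactness, every smooth function is a test function.

Steps 2 and 3 apply to both algorithms. They require only a test function $F$, the objective, and a map $\bar S$ such that

$$\nabla F(\theta)=\nabla_\theta J\big(\theta,\bar S(\theta)\big)\ \text{ on }\Theta_{\mathcal S},\qquad\mathbb E_k\|\widehat S^{(k)}\|^2\le c\ \text{ on }\{s^{(k-1)}\in\mathcal S\}.\tag{5.3}$$

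With the Jacobian $D\zeta$ of $\zeta$, put

$$P_s=H_s^{-1}D\zeta(\mathcal M(s))^\top,\qquad\lambda=\min_{s\in\mathcal S}\|H_s\|^{-1},\qquad C_0=\lambda^{-1}\max_{s\in\mathcal S}\|P_s\| .$$

The gradient norm and the bias in iteration $k$ are

$$G_k=\|\nabla F(\theta^{(k-1)})\|,\qquad b_k=\|\mathbb E_k\widehat S^{(k)}-\bar S(\theta^{(k-1)})\| .$$

The mean direction and the *drift* of a test function $\varphi$ are

$$d_k=P_{s^{(k-1)}}\big(\mathbb E_k\widehat S^{(k)}-s^{(k-1)}\big),\qquad\mathcal D_k\varphi=\langle\nabla\varphi(\theta^{(k-1)}),d_k\rangle .$$

These four quantities are set to zero if $s^{(k-1)}\notin\mathcal S$. Write $t^\pm=\max\{\pm t,0\}$.

**Lemma 3 (Drift principle).** *Let (5.3) hold.*

(i) *The $d_k$ are uniformly bounded, and*
$$\mathcal D_kF\ge\lambda\,G_k\,(G_k-C_0b_k).\tag{5.4}$$

(ii) *For every test function $\varphi$, almost surely on $\Lambda$,*
$$\sum_k\gamma_k(\mathcal D_k\varphi)^-<\infty\quad\Longrightarrow\quad\sum_k\gamma_k|\mathcal D_k\varphi|<\infty\ \text{ and }\ \varphi(\theta^{(k)})\text{ converges}.\tag{5.5}$$

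### 5.4 Step 3: Three Test Functions

> *Idea.* The objective gives the floor. A cutoff that vanishes near the stationary set gives convergence to this set. A bump function whose gradient is a nonnegative multiple of $\nabla F$ gives local convergence.
>
> *Uses.* Lemma 3.
>
> *Provides.* The three convergence statements for a general objective.

**Proposition 1 (Convergence for a general objective).** *Let (5.3) hold, let $\beta\ge0$, and put $\Theta^\star=\{\theta\in\Theta_{\mathcal S}:\nabla F(\theta)=0\}$. Almost surely on $\Lambda$:*

(i) *If $\limsup_kb_k\le\beta$, then $\liminf_kG_k\le C_0\beta$.*

(ii) *If $\sum_k\gamma_kb_k^2<\infty$, then $\Theta^\star\neq\emptyset$, $\operatorname{dist}(\theta^{(k)},\Theta^\star)\to0$ and $G_k\to0$. If, in addition, $\Theta^\star$ is finite, then $\theta^{(k)}$ converges.*

(iii) *Let $F$ be twice differentiable at $\theta^\star\in\Theta^\star$ with $m=\lambda_{\min}(-\nabla^2F(\theta^\star))>0$. There are a neighborhood $\mathcal U$ of $\theta^\star$ and $R>0$, determined by $F$ and $\theta^\star$, with the following property. If $\limsup_kb_k\le\beta$, $2C_0\beta/m<R/2$ and $\theta^{(k)}\in\mathcal U$ infinitely often, then*
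$$\limsup_{k\to\infty}\|\theta^{(k)}-\theta^\star\|\le\frac{2C_0\beta}m .$$

Theorem 1 is the case $F=\mathcal{LL}$, and Theorem 2 follows with $F=\mathcal L^\star$.

## 6 Conclusion

The convergence theorem of Rohleff and Schropp follows from an identity for the importance sampling error and one Taylor expansion along the iterates. Its global and local statements differ only in the function that is expanded. As in [13], stability of the weighted iterates remains a hypothesis.

## References

[1] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science* 32 (2017). arXiv:1511.06196.

[2] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[3] D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization* 10 (2000).

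[4] L. Bottou. Online learning and stochastic approximations. In *On-Line Learning in Neural Networks*. Cambridge University Press, 1998.

[5] O. Cappé and E. Moulines. On-line expectation-maximization algorithm for latent data models. *Journal of the Royal Statistical Society B* 71 (2009).

[6] G. Deligiannidis, P. E. Jacob, E. M. Khribch and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

[7] B. Delyon, M. Lavielle and E. Moulines. Convergence of a stochastic approximation version of the EM algorithm. *Annals of Statistics* 27 (1999).

[8] A. Dieuleveut, G. Fort, E. Moulines and H.-T. Wai. Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147.

[9] P. Doukhan and G. Lang. Evaluation for moments of a ratio with application to regression estimation. *Bernoulli* 15 (2009).

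[10] S. Gruffaz, K. Kim, A. O. Durmus and J. R. Gardner. Stochastic approximation with biased MCMC for expectation maximization. *AISTATS*, 2024. arXiv:2402.17870.

[11] H. J. Kushner. *Stochastic Stability and Control*. Academic Press, 1967.

[12] H. J. Kushner and D. S. Clark. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, 1978.

[13] J. Rohleff and J. Schropp. From the ELBO to maximum likelihood: convergence of variational autoencoders for nonlinear mixed-effects modeling. arXiv:2611.32372, 2026.

[14] V. B. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. *Annals of Applied Probability* 27 (2017). arXiv:1709.00291.

## A Appendix

### A.1 Preliminaries: The Fisher Identity

**Proof of Lemma 1 (Fisher identity).** By Assumption 1, the residuals are bounded, so $\|T_i(z)\|\le c(1+\|z\|^2)$. Since $g_{ij}\ge g_{\min}$ and the prior is Gaussian,

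$$0<p(x_i,z;\theta)\le c\,e^{-\|z\|^2/c}\tag{A.1}$$

uniformly on compact subsets of $\Theta$. Every $\theta$-derivative of $p(x_i,z;\theta)$ equals this density times a polynomial in $T_i(z)$ with coefficients continuous in $\theta$. Hence $p(x_i;\theta)>0$ may be differentiated under the integral any number of times. In particular, $\nabla\mathcal{LL}(\theta)$ is the posterior mean of $\nabla_\theta\log p(x,z;\theta)$. By (2.1), this is (5.1), because $J$ is affine in $s$. ∎

### A.2 Step 1: The Weighted Statistics

**Proof of Lemma 2 (Bias and second moment).** Uniformly on $\Theta_{\mathcal S}\times\mathcal Q$, one has $p(x_i;\theta)\ge1/c$ and $\pi_i(z)\ge c^{-1}(1+\|z\|^2)^{-(\nu+n_z)/2}$. By (A.1), the weights $w_i$ are uniformly bounded. Since $\nu>4$, the proposals have uniformly bounded fourth moments, so $\|T_i\|_2$ is uniformly bounded. Thus $B<\infty$.

Fix an individual $i$ and abbreviate $w_j=w_i(z_{ij})$ and $u_j=u_i(z_{ij})$. Its contribution to $\widehat S_K-\bar S_p(\theta)$ is

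$$\Delta=\frac AW,\qquad A=\frac1K\sum_{j=1}^Kw_ju_j,\qquad W=\frac1K\sum_{j=1}^Kw_j .$$

Both $A$ and $1-W$ are means of $K$ i.i.d. centered variables. Expanding the second and fourth powers gives

$$\|A\|_2\le\frac B{\sqrt K},\qquad\|1-W\|_2\le\frac B{\sqrt K},\qquad\|1-W\|_4^4\le\frac{3B^4}{K^2}.$$

From $W\Delta=A$, and by substituting the result into itself,

$$\Delta=A+(1-W)\Delta=A+(1-W)A+(1-W)^2\Delta .\tag{A.2}$$

Since $\Delta$ is a convex combination of the $u_j$, it satisfies $\|\Delta\|^2\le\sum_j\|u_j\|^2$. Symmetry and conditioning on the first sample yield

$$\mathbb E\|(1-W)\Delta\|^2\le K\,\mathbb E\big[(1-W)^2\|u_1\|^2\big]=\frac1K\,\mathbb E\Big[\big((w_1-1)^2+(K-1)\operatorname{Var}w_1\big)\|u_1\|^2\Big]\le4B^4 .$$

The first form of (A.2) now gives $\|\Delta\|_2\le3B^2$. The second form, $\mathbb EA=0$ and the Cauchy–Schwarz inequality give

$$\|\mathbb E\Delta\|\le\|1-W\|_2\|A\|_2+\|1-W\|_4^2\,\|\Delta\|_2\le\frac{B^2+3\sqrt3\,B^4}K\le\frac{7B^4}K .$$

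Summing over the individuals proves the lemma. ∎

### A.3 Step 2: The Drift Principle

**Proof of Lemma 3 (Drift principle).** By Assumption 2, the maps $\mathcal M$, $s\mapsto H_s^{-1}$ and $s\mapsto P_s$ are continuously differentiable on the compact convex set $\mathcal S$, hence bounded and Lipschitz.

*(i).* The $d_k$ are bounded by (5.3). Let $s=s^{(k-1)}\in\mathcal S$ and $\theta=\mathcal M(s)$. Subtracting the first-order condition (4.1) from (5.3) gives $\nabla F(\theta)=D\zeta(\theta)^\top(\bar S(\theta)-s)$. Therefore

$$d_k=H_s^{-1}\nabla F(\theta)+P_s\big(\mathbb E_k\widehat S^{(k)}-\bar S(\theta)\big).$$

Since $H_s^{-1}\succeq\lambda I$ and $\|P_s\|\le\lambda C_0$, the inner product with $\nabla F(\theta)$ gives (5.4).

*(ii).* Differentiating the first-order condition (4.1) along a segment $s_t=s+t(s'-s)$ in $\mathcal S$ gives $\frac d{dt}\mathcal M(s_t)=P_{s_t}(s'-s)$. The field $v(s)=P_s^\top\nabla\varphi(\mathcal M(s))$ is bounded and Lipschitz. Integration over $t\in[0,1]$ thus gives, uniformly for $s,s'\in\mathcal S$,

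$$\varphi(\mathcal M(s'))-\varphi(\mathcal M(s))=\langle v(s),s'-s\rangle+O(\|s'-s\|^2).$$

If $s^{(k-1)}\in\mathcal S$, put $Y_k=\widehat S^{(k)}-s^{(k-1)}$ and $\xi_k=\langle v(s^{(k-1)}),Y_k-\mathbb E_kY_k\rangle$. Otherwise, set both to zero. On $\Lambda$, for all large $k$,

$$\varphi(\theta^{(k)})-\varphi(\theta^{(k-1)})=\gamma_k\mathcal D_k\varphi+\gamma_k\xi_k+O(\gamma_k^2\|Y_k\|^2).$$

By (5.3), $\sup_k\mathbb E\|Y_k\|^2<\infty$. Since $\sum_k\gamma_k^2<\infty$, the partial sums of $\sum_k\gamma_k\xi_k$ form an $L^2$-bounded martingale, and $\sum_k\gamma_k^2\|Y_k\|^2$ has finite mean. Both series converge almost surely. Hence

$$\varphi(\theta^{(n)})-\sum_{k\le n}\gamma_k\mathcal D_k\varphi$$

converges almost surely on $\Lambda$. As $\varphi$ is bounded on $\Theta_{\mathcal S}$, the partial sums of $\sum_k\gamma_k\mathcal D_k\varphi$ are bounded. If the negative terms are summable, then so are the positive terms, and (5.5) follows. ∎

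### A.4 Step 3: Three Test Functions

**Proof of Proposition 1 (Convergence for a general objective).** Only countably many deterministic test functions occur below. Fix a run in $\Lambda$ on which (5.5) holds for all of them.

*(i) The objective.* If $\liminf_kG_k>C_0\beta$, then $\liminf_k\mathcal D_kF>0$ by (5.4). Since $\sum_k\gamma_k=\infty$, this contradicts (5.5) for $\varphi=F$.

*(ii) A cutoff.* By (5.4), $2\mathcal D_kF\ge\lambda(G_k^2-C_0^2b_k^2)$. Hence (5.5) applies to $F$ and gives $\sum_k\gamma_kG_k^2<\infty$. Thus $\liminf_kG_k=0$, and a subsequence of $\theta^{(k)}$ converges to a point of $\Theta^\star$.

Let $\varphi$ be smooth and locally constant near $\Theta^\star$. On the compact set $\Theta_{\mathcal S}\cap\operatorname{supp}\nabla\varphi$, the norm $\|\nabla F\|$ is bounded away from zero. Therefore $|\mathcal D_k\varphi|\le cG_k^2$, and $\varphi(\theta^{(k)})$ converges by (5.5).

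For $n\in\mathbb N$, choose $\varphi$ equal to $0$ near $\Theta^\star$ and equal to $1$ at distance at least $1/n$ from $\Theta^\star$. The subsequence shows that the limit is $0$, so $\operatorname{dist}(\theta^{(k)},\Theta^\star)<1/n$ for large $k$. Hence the distance tends to zero, and so does $G_k$. If $\Theta^\star$ is finite, choose $\varphi$ with a different constant value near each of its points. Then $\theta^{(k)}$ has only one limit point.

*(iii) A bump.* Write $e(\theta)=F(\theta^\star)-F(\theta)$, $y=\theta-\theta^\star$ and $\Gamma=-\nabla^2F(\theta^\star)$. Up to errors $o(\|y\|^2)$, one has $e=\frac12\langle y,\Gamma y\rangle$ and $\|\nabla F\|^2=\|\Gamma y\|^2$. Since $m\|y\|^2\le\langle y,\Gamma y\rangle\le\|\Gamma y\|^2/m$, there is a closed ball $\mathcal B$ of radius $R>0$ around $\theta^\star$ on which

$$\frac m4\|\theta-\theta^\star\|^2\le e(\theta)\le\frac1m\|\nabla F(\theta)\|^2 .\tag{A.3}$$

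Put $\tau=mR^2/16$ and $\mathcal U=\{\theta\in\mathcal B:e(\theta)<\tau\}$. The condition $2C_0\beta/m<R/2$ says that $(C_0\beta)^2/m<\tau$. Fix a rational $a$ strictly between these two numbers, and a smooth function $\chi$ with

$$\chi=1\ \text{ on }(-\infty,a],\qquad\chi'<0\ \text{ on }(a,2\tau),\qquad\chi=0\ \text{ on }[2\tau,\infty).$$

Set $\varphi=\chi\circ e$ and $\omega=-\chi'\circ e$ on $\mathcal B$, and extend both by zero. They vanish near $\partial\mathcal B$, since $e\ge4\tau$ on $\partial\mathcal B$. Hence $\varphi$ is a test function with $\nabla\varphi=\omega\nabla F$, and $\omega\ge0$ is continuous.

The factor $\omega$ is positive exactly where $0<\varphi<1$. At such points, (A.3) gives $\|\nabla F\|\ge\sqrt{ma}>C_0\beta$. By (5.4), there is $c>0$ such that, for all large $k$,

$$\mathcal D_k\varphi=\omega(\theta^{(k-1)})\,\mathcal D_kF\ge c\,\omega(\theta^{(k-1)})\ge0 .$$

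By (5.5), $\varphi(\theta^{(k)})$ converges and $\sum_k\gamma_k\omega(\theta^{(k-1)})<\infty$. Thus $\omega$ vanishes at some limit point of the iterates, so the limit of $\varphi(\theta^{(k)})$ is $0$ or $1$. Since $\varphi\ge\chi(\tau)>0$ on $\mathcal U$, which is visited infinitely often, the limit is $1$.

Every limit point $\theta$ of the iterates therefore lies in $\mathcal B$ and satisfies $e(\theta)\le a$. By (A.3), $\|\theta-\theta^\star\|^2\le4a/m$. Letting $a\downarrow(C_0\beta)^2/m$ completes the proof. ∎

### A.5 Proofs of Theorems 1 and 2

**Proof of Theorem 1 (Convergence of the VAE-NLME algorithm).** Take $F=\mathcal{LL}$ and $\bar S=\bar S_p$, which is bounded on $\Theta_{\mathcal S}$ by (A.1). Lemma 1 and Lemma 2, applied conditionally, give (5.3) and $b_k\le7NB^4/K_k$. Put $C=7NB^4C_0$. The three assertions are those of Proposition 1, with $\beta=7NB^4/K$ for constant $K$ and $\beta=0$ for $K_k\to\infty$. ∎

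**Proof of Theorem 2 (Convergence of the ELBO VAE-NLME algorithm).** By Assumptions 1 and 4, $r_{ij}^2$ and $\log g_{ij}$ have bounded continuous gradients. Hence $\mathcal L$ is continuously differentiable, and $S(\mathsf q)$ is Lipschitz on $\mathcal Q$ with some constant $L_S$. Put $\bar S=S\circ\mathsf q^\star$. On $\Theta_{\mathcal S}$, the chain rule, Assumption 4 and (2.1) give

$$\nabla\mathcal L^\star(\theta)=\nabla_\theta\mathcal L\big(\theta,\mathsf q^\star(\theta)\big)=\nabla_\theta J\big(\theta,\bar S(\theta)\big).\tag{A.4}$$

The right-hand side is Lipschitz there, and $\widehat S^{(k)}$ is bounded. Thus (5.3) holds for $F=\mathcal L^\star$, with $b_k\le L_S\delta_k$ and $\mathbb P(\Lambda)=1$.

*Assertion (i).* Apply Proposition 1(i) and (iii) with $\beta=L_S\delta$, and put $C=C_0L_S$.

*Assertion (ii).* The map $\mathsf q^\star\circ\mathcal M$ is Lipschitz, and $\|s^{(k-1)}-s^{(k-2)}\|\le\gamma_{k-1}\operatorname{diam}\mathcal S$. Hence $\delta_k\le\rho\delta_{k-1}+c(\gamma_{k-1}+\gamma_k)$ for $k\ge3$. The triangle inequality in $\ell^2$ gives, for every $n$,

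$$(1-\rho)\Big(\sum_{k=3}^n\delta_k^2\Big)^{1/2}\le\delta_2+2c\Big(\sum_k\gamma_k^2\Big)^{1/2}.$$

So $\sum_k\gamma_kb_k^2<\infty$, and Proposition 1(ii) applies. Stationarity of $(\theta,\mathsf q^\star(\theta))$ for $\theta\in\Theta^\star$ follows from (A.4) and Assumption 4. The set $\Theta^\star$ is closed in $\Theta_{\mathcal S}$, hence compact. If its points are isolated, it is finite, and $\theta^{(k)}$ converges to some $\theta^\star\in\Theta^\star$.

In this case, $\widehat S^{(k)}=\bar S(\theta^\star)+\eta_k+o(1)$ with the bounded martingale differences $\eta_k=\widehat S^{(k)}-\mathbb E_k\widehat S^{(k)}$, and $\sum_k\gamma_k\eta_k$ converges almost surely. By (3.2), the vectors $y_k=s^{(k)}-\bar S(\theta^\star)+\sum_{j>k}\gamma_j\eta_j$ satisfy $y_k=(1-\gamma_k)y_{k-1}+o(\gamma_k)$. For every $\epsilon>0$ and all large $k$, it follows that

$$(\|y_k\|-\epsilon)^+\le(1-\gamma_k)\,(\|y_{k-1}\|-\epsilon)^+ .$$

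Since $\sum_k\gamma_k=\infty$, this gives $y_k\to0$, and hence $s^{(k)}\to\bar S(\theta^\star)$. ∎
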